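# The Value of Non-Monotonicity in Certified Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Jin, Ye, Lyu and King (2009) select $m$ features for a linear SVM by rounding a Multiple Kernel Learning (MKL) relaxation. They bound the approximation ratio by a spectral quantity $R_m$ of the relaxed solution. Their method is non-monotonic: the sets chosen for different $m$ need not be nested. We determine how far this guarantee can be improved, and how much of it is owed to non-monotonicity.

Suppose that $R_k\le R$ for every real budget $k\in[1,n]$, where $R>1$. Let an algorithm use $\lceil m/c\rceil$ features, for a fixed $c\ge1$, to compete with the best $m\le n$ features. Unless P = NP, the best polynomial-time ratio is exactly $\max\{R,\;c(R+1)^2/(4R)\}$. For monotonic algorithms it lies between $c(R-19)$ and $c(R+2+1/R)$. On these instances, therefore, the guarantee of Xu et al. is optimal, and a single ranking attains it up to an additive 3. For large $R$, the benefit of non-monotonicity is a factor of four in the number of features. If $R_k\le R$ is assumed only at integer budgets, a single ranking still attains $27R/16+9/2$.

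## 1. Introduction

Many feature selection methods compute one ranking and return its first $m$ entries. Xu et al. (2009) call these methods *monotonic*. The best subsets of different sizes need not be nested (Cover & Van Campenhout, 1977), so monotonicity is a real restriction. To avoid it, Xu et al. score the features by solving an MKL problem that depends on $m$. Their Theorem 6 says that the $m$ features of highest score are within a factor $R_m$ of optimal for the SVM training criterion. We call $R_m$ the *certificate*, since it can be read off the relaxed solution.

This leaves two questions. Can an efficient algorithm do better than the certificate promises? And must an algorithm be non-monotonic to do as well?

Later work on the same type of relaxation gives conditions for exactness and analyzes randomized rounding (Pilanci et al., 2015), or bounds the gap through the rank of the data (Askari et al., 2021). For ridge regression on data of rank $r\le m$, Yi and Li (2026) obtain the ratio $m/(m-r+1)$ by solving the relaxation at a smaller budget. Sparse linear models are hard to approximate on unrestricted inputs (Amaldi & Kann, 1998; Foster et al., 2015), and Lin et al. (2026) prove a conditional lower bound in terms of a restricted condition number. These results address neither the certificate nor nestedness.

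Nested solutions are usually built by doubling, which costs a factor of four in size. That factor is optimal for online bidding (see Chrobak et al., 2008), and Hu et al. (2016) show that it is also needed for sequencing features with costs. Smaller losses are known for submodular objectives (Bienkowski et al., 2026), but that assumption excludes features that are useful only together. Doubling applied directly to the method of Xu et al. turns a guarantee of $R$ into $4R$.

In this paper we answer both questions for instances whose certificate is at most $R$ at every real budget in $[1,n]$. Put
$$\kappa(R)=\frac{(R+1)^2}{4R},$$
the Kantorovich constant. Table 1 gives the results.

*Table 1. Polynomial-time ratio for $\lceil m/c\rceil$ features against the best $m\le n$ features, for fixed $R>1$ and rational $c\ge1$. Lower bounds assume P ≠ NP.*

| Algorithms | Upper bound | Lower bound |
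|---|---|---|
| Arbitrary | $\max\{R,c\kappa(R)\}$ (Theorem 3) | $\max\{R,c\kappa(R)\}$ (Theorem 7) |
| Monotonic | $c(R+2+1/R)$ (Theorem 4) | $c(R-19)$ (Theorem 8) |

The first row shows that the ratio $R$ cannot be lowered. It also shows that a fraction $(1+1/R)^2/4$ of the features is enough to attain it, and that no smaller constant fraction is. This saving pays for doubling, which gives the monotonic upper bound. The monotonic lower bound shows that one cannot have both the saving and nestedness.

The lower bounds come from a construction that forces the relaxation to follow a prescribed sequence of feature sets as the budget grows, while controlling the certificate at every real budget in $[1,n]$.

Our bounds involve the largest certificate over a range of budgets. On a particular data set, the bound of Xu et al. at a particular $m$ may be smaller. If the certificate is bounded only at integer budgets, we prove the monotonic guarantee $27R/16+9/2$ (Theorem 5) without a matching lower bound.

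Section 2 presents the algorithms, Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Monotonic Feature Selection via Multiple Kernel Learning

We first recall the relaxation and its certificate. We then show that small subsets attain the certified ratio, and assemble them into a ranking.

There are $N$ examples with labels $y\in\{\pm1\}^N$, and $d$ features. Let $v_i\in\mathbb R^N$ list the values of feature $i$, each multiplied by the label of its example. The data and the constants $C,\tau>0$ are rational and form the input. Write $e$ for the all-ones vector, and put
$$Q=\{\alpha:\alpha^\top y=0,\ 0\le\alpha\le C\},\qquad G(p)=\tau I+\sum_ip_iv_iv_i^\top .$$
The criterion to be minimized is
$$\omega(p)=\max_{\alpha\in Q}\ 2e^\top\alpha-\alpha^\top G(p)\alpha. \tag{1}$$
It is nonincreasing in $p$. We identify sets with their indicator vectors and write $\mathrm{OPT}_m=\min_{|S|=m}\omega(S)$. For a real budget $k\in[1,d]$, the MKL relaxation is
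$$\omega_k=\min\{\omega(p):p\in[0,1]^d,\ e^\top p=k\}. \tag{2}$$
Thus $\omega_m\le\mathrm{OPT}_m$.

The objective in (1) is affine in $p$ and strongly concave in $\alpha$. Hence the saddle points of (2) are the pairs $(p,\alpha_k)$, where $p$ is any minimizer and $\alpha_k$ is unique. The *score* of feature $i$ is $(v_i^\top\alpha_k)^2$. Let $\lambda_k$ be the $\lceil k\rceil$-th largest score. Let $\mathcal A_k$ contain the features with score above $\lambda_k$, and $\mathcal B_k$ those with score equal to it. Then $|\mathcal A_k|<k$. Every minimizer equals 1 on $\mathcal A_k$ and vanishes outside $\mathcal A_k\cup\mathcal B_k$.

The bound of Xu et al. is
$$\frac1{1-\sigma_{\max}(M^{-1/2}BM^{-1/2})},\qquad M=G(p),\quad B=\sum_{i\in\mathcal B_k}p_iv_iv_i^\top ,$$
where we include the label signs in both matrices. Let $R_k$ be its largest value over the minimizers $p$. Since $M-B=G(\mathcal A_k)$, this is the least number such that
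$$G(p)\preceq R_k\,G(\mathcal A_k)\quad\text{for every minimizer }p\text{ of (2)}. \tag{3}$$

An *instance* is a data set together with a largest budget of interest, an integer $n\le d$. It is **$R$-certified** if $R_k\le R$ for all real $k\in[1,n]$. Throughout, $R>1$. A monotonic algorithm amounts to a ranking, whose first $j$ features we denote by $T_j$.

**Lemma 1.** *If $1\le k\le m\le d$, then $\omega_m\le\omega_k\le(m/k)\omega_m$. If $R_k\le R$, then $\omega(\mathcal A_k)\le R\omega_k$. Moreover, if $R_k\le R$, $p$ is a minimizer at budget $k$, and $\mathcal A_k\subseteq S\subseteq\{i:p_i=1\}$, then*
$$\omega(S)\le\Big(1+R\Big(1-\frac{|S|}k\Big)\Big)\omega_k. \tag{4}$$

*Proof.* Suppose $G(p')\succeq G(p)/r$ with $r\ge1$. Then $\omega(p')\le r\omega(p)$, because $\alpha\in Q$ implies $\alpha/r\in Q$. Taking $p$ optimal at budget $m$ and $p'=(k/m)p$ gives $\omega_k\le(m/k)\omega_m$. Monotonicity gives $\omega_m\le\omega_k$. The same scaling fact and (3) give $\omega(\mathcal A_k)\le R\omega_k$, which recovers the guarantee of Xu et al.

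For (4), write $\alpha=\alpha_k$, $M=G(p)$ and $E=M-G(S)$. Then
$$0\preceq E\preceq(1-1/R)M,\qquad \alpha^\top E\alpha=\lambda_k(k-|S|).$$
The optimality of $\alpha$ implies, for every $\beta=\alpha+h\in Q$,
$$2e^\top\beta-\beta^\top M\beta\le\omega_k-h^\top Mh. \tag{5}$$
In addition,
$$\beta^\top E\beta\le R\,\alpha^\top E\alpha+\tfrac R{R-1}\,h^\top Eh\le R\lambda_k(k-|S|)+h^\top Mh.$$
Adding the two inequalities gives $\omega(S)\le\omega_k+R\lambda_k(k-|S|)$. Finally, (5) with $\beta=0$ gives $\omega_k\ge\alpha^\top M\alpha\ge k\lambda_k$. ∎

To use (4) with a set of prescribed size, we look for a budget at which $|\mathcal A_k|$ crosses that size.

**Lemma 2.** *Let $1\le a\le m$ be integers with $|\mathcal A_m|>a$. In polynomial time one can find a set $S$ of size $a$ such that $\mathcal A_k\subseteq S\subseteq\{i:p_i=1\}$ for some real $k\in[a,m]$ and some minimizer $p$ at budget $k$.*

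*Proof.* The triples $(k,p,\alpha)$ for which $(p,\alpha)$ is a saddle point at budget $k$ form a compact set. Thus $\alpha_k$ is continuous in $k$. For $k'$ near $k$ we have $\lceil k'\rceil\ge\lceil k\rceil$, and therefore $\mathcal A_k\subseteq\mathcal A_{k'}$.

Next, $k\mapsto\mathcal A_k$ is piecewise constant, with rational breakpoints of polynomial bit length. To see this, fix the sets $\mathcal A,\mathcal B$, the signs of the numbers $v_i^\top\alpha$, and the active constraints of $Q$.

- If $\lambda>0$, the saddle point conditions are linear equations and inequalities in $\alpha$, $\sqrt\lambda$, the weights $w_i=p_iv_i^\top\alpha$, and the multipliers for $Q$. The budget is $|\mathcal A|+\sum_{i\in\mathcal B}|w_i|/\sqrt\lambda$. Its possible values form an interval whose endpoints are optima of linear-fractional programs.
- If $\lambda=0$, the pattern occurs either for all budgets above $|\mathcal A|$ or for none.

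For a fixed rational $k$, the same linear description shows that $\alpha_k$ has polynomial bit length. It maximizes a strongly concave function over $Q$. So $\alpha_k$, and hence $\mathcal A_k$, can be computed exactly by the ellipsoid method and continued-fraction rounding (Grötschel et al., 1988).

Since $|\mathcal A_a|<a$, bisection of $[a,m]$ takes polynomially many steps to find $k'<k''$ such that $|\mathcal A_{k'}|\le a<|\mathcal A_{k''}|$ and $[k',k'']$ contains only one breakpoint $k$. By the first paragraph, $\mathcal A_k\subseteq\mathcal A_{k'}\cap\mathcal A_{k''}$, and some minimizer at $k$ equals 1 on $\mathcal A_{k''}$. Choose any $S$ of size $a$ with $\mathcal A_{k'}\cap\mathcal A_{k''}\subseteq S\subseteq\mathcal A_{k''}$. ∎

**Theorem 3.** *Given an $R$-certified instance and integers $1\le a\le m\le n$, one can find in polynomial time a set $S(a,m)$ of at most $a$ features with*
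$$\omega(S(a,m))\le\max\Big\{R,\ \frac ma\,\kappa(R)\Big\}\,\omega_m .$$

*Proof.* If $|\mathcal A_m|\le a$, return $\mathcal A_m$ and apply Lemma 1. Otherwise return the set $S$ of Lemma 2. With $x=a/k$, Lemma 1 gives
$$\omega(S)\le(1+R-Rx)\frac mk\,\omega_m=\frac ma\,x(1+R-Rx)\,\omega_m\le\frac ma\,\kappa(R)\,\omega_m.\qquad∎$$

Algorithm 1 applies standard doubling to these sets. It does not need to know $R$.

> **Algorithm 1. Monotonic feature selection via MKL**
>
> *Input:* training data and the largest budget $n$.
>
> - For each power of two $a=1,2,4,\ldots$ with $a\le n$, compute $S(a,\min\{4a,n\})$.
> - List these sets in order, skipping repeated features.
> - Append the remaining features in any order.

**Theorem 4.** *On an $R$-certified instance, the ranking of Algorithm 1 satisfies, for all integers $1\le m\le n$ and all $c\ge1$,*
$$\omega(T_{\lceil m/c\rceil})\le c\,(R+2+1/R)\,\omega_m .$$

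*Proof.* Let $j=\lceil m/c\rceil$, and let $a$ be the largest power of two with $2a-1\le j$. Then $T_j$ contains $S(a,\min\{4a,n\})$, and $j\le\min\{4a,n\}$. Theorem 3 and Lemma 1 give $\omega(T_j)\le4\kappa(R)\omega_j\le4c\kappa(R)\omega_m$. ∎

The next theorem uses only the budgets considered by Xu et al.

**Theorem 5.** *Suppose $R_k\le R$ for $k=1,\dots,n$. In polynomial time one can find a ranking with $\omega(T_m)\le(\frac{27}{16}R+\frac92)\,\omega_m$ for all $m=1,\dots,n$.*

*Proof.* We define lists $P(r)$, possibly with repetitions, for integers $0\le r\le n$. The list $P(0)$ is empty. For $r\ge1$, put $k=\lceil2r/3\rceil$ and $a=|\mathcal A_k|\le k-1<2r/3$. Let $P(r)$ be $P(a)$ followed by $\mathcal A_k$. By induction, its length satisfies
$$\ell(r)=\ell(a)+a\le3a\le2r.$$

We claim that any ranking that begins with $P(r)$, with repetitions deleted, satisfies the bound for $1\le m\le\min\{n,\ell(r)+r\}$. For $m\le\ell(a)+a$ this is the induction hypothesis. For the remaining $m$ we have $T_m\supseteq\mathcal A_k$ and $m\le3a+3k/2$. With $x=a/k$, Lemma 1 gives
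$$\frac{\omega(T_m)}{\omega_m}\le\big(1+R(1-x)\big)\Big(3x+\frac32\Big)\le\frac92+\frac{27}{16}R .$$
Take $r=n$. ∎

## 3. Lower Bounds

We reduce from the following problem, which is NP-hard for every fixed integer $L\ge1$ (Bellare et al., 1993; see Arora et al., 1997). Given a set system and an integer $q$, distinguish between two cases:

- **Yes:** some $q$ of the sets partition the ground set.
- **No:** no family of at most $Lq$ of the sets covers it.

Encoding this problem by linear constraints follows Arora et al. By taking disjoint copies, we may assume that $q$ is large and that the system has size polynomial in $q$. We set $n=Lq$. All asymptotic notation refers to $q\to\infty$.

### 3.1. Prescribing the Path of the Relaxation

A **schedule** consists of the following rational data, of size and magnitude polynomial in $q$.

1. A number $Y$ such that $1/Y$ is a positive integer and $a_0:=Y^{-2}=O(q)$.
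2. A set $V$ of *visible* features with *noise vectors* $\xi_i$.
3. Sets $\emptyset=A_0,A_1,\dots,A_J$ with union $V$. Step $j$ adds or removes one element $i_j$. No element is removed in the step right after its addition, and none returns after removal.
4. Times $\frac12=k_0<k_1<\dots<k_J$ with $k_J\ge n+2$, and masses $\mu_j\ge1$ with $|A_j|+\mu_j+1\le k_j$ for $j\ge1$.

Put $D_j=A_{j-1}\cap A_j$, and define
$$\bar u_i=(Y,\xi_i),\qquad h_0=(Y,0),\qquad h_j=\Big(Y,\,-\frac1{\mu_j}\sum_{i\in A_j}\xi_i\Big)\quad(j\ge1).$$
A mass $\mu_j$ placed on $h_j$ cancels the noise of $A_j$. For $D\subseteq V$, define the inner product norm
$$\|v\|_D^2=v^\top\Big(I+\sum_{i\in D}\bar u_i\bar u_i^\top\Big)^{-1}v=\min_w\ \Big\|v-\sum_{i\in D}w_i\bar u_i\Big\|^2+\|w\|^2. \tag{6}$$

The schedule has **load** at most $\Lambda$ if the following holds for every $j\ge1$ and all $\nu_1,\nu_2,\nu_3\ge0$ with sum at most $k_j-|D_j|+1$. The matrix
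$$Z=\big[\,\bar u_{i_j},\ \sqrt{\nu_1}\,h_0,\ \sqrt{\nu_2}\,h_{j-1},\ \sqrt{\nu_3}\,h_j\,\big] \tag{7}$$
has squared operator norm at most $\Lambda$ from the Euclidean norm to $\|\cdot\|_{D_j}$. Equivalently, $ZZ^\top\preceq\Lambda(I+\sum_{i\in D_j}\bar u_i\bar u_i^\top)$.

The **strength** $f(S)$ of a feature set is defined by
$$\frac1{f(S)}=\min\Big\{\|w\|^2+\Big\|\Big(\sum_iw_i\xi_i\Big)_+\Big\|^2:\ \operatorname{supp}w\subseteq S\cap V,\ e^\top w=1\Big\}, \tag{8}$$
with $f(S)=0$ if $S\cap V=\emptyset$. Positive parts are taken coordinatewise. Note that $f(S)\le|S|$.

**Lemma 6.** *Given a set system and a schedule of load at most $\Lambda=O(1)$, one can construct in polynomial time a data set, with $C=1$ and with $V$ among its features, such that:*

*(a) For all real $k\in[1,n]$, $R_k\le1+\Lambda+o(1)$ and $\omega_k=(1+o(1))/(a_0+k)$.*

*(b) In the Yes case, $\mathrm{OPT}_m\le(1+o(1))/(a_0+m)$ for $m=q,2q,\dots,Lq$.*

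*(c) In the No case, $\omega(S)\ge(1-o(1))/(a_0+f(S))$ for every set $S$ of at most $n$ features.*

*Proof.* **A normal form.** We will specify a matrix $U$ with columns $u_i$, and a vector $b$ with $\|b\|^2\le2$ whose entries are positive integer multiples of some $\delta\le1$. Row $r$ yields $(b_r/\delta)^2$ positive examples with feature values $U_{ri}/b_r$, and equally many negative examples with the opposite values. Set $\tau=2/\delta^2$.

Let $\Phi$ be the isometry that sends the $r$-th unit vector to the normalized indicator of the examples from row $r$. Then $v_i=\sqrt\tau\,\Phi u_i$ and $e=\sqrt\tau\,\Phi b$. By symmetry, the maximizer of the objective in (1) over $\alpha\ge0$ has the form $\alpha=\Phi\beta/\sqrt\tau$, so $\alpha^\top y=0$. Also $\|\beta\|\le\|b\|$, so $\alpha\le1$. Hence
$$\omega(p)=\max_{\beta\ge0}\ 2b^\top\beta-\|\beta\|^2-\sum_ip_i(u_i^\top\beta)^2,$$
and the maximizer is characterized by
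$$\beta=(b-Uw)_+,\qquad w_i=p_i\,u_i^\top\beta. \tag{9}$$
The maximum equals $b^\top\beta$. By duality,
$$\omega(S)=\min_{\operatorname{supp}w\subseteq S}\ \|w\|^2+\|(b-Uw)_+\|^2. \tag{10}$$
In (3) we may replace $G(p)$ by $I+\sum_ip_iu_iu_i^\top$.

**The features.** Choose integers $s,H,1/\delta,1/\varepsilon$ in this order. Each is bounded by a polynomial in $q$, and is sufficiently large compared with the schedule and the earlier choices. Take $1/\delta$ to be a multiple of $1/Y$, and put $k_{J+1}=k_J+1$.

Each feature gets an extended noise vector $\zeta_i$ and a *lifetime* $[l_i,r_i]$. Unspecified noise coordinates are zero.

- A *visible feature* has noise $\xi_i$. Its lifetime runs from the time $k_j$ of its addition to the time of its removal, or to $k_{J+1}$ if it is never removed.
- For each $j=0,\dots,J$ there is a *neutral group*, and for $j\ge1$ also a *cancelling group*. Each group has $H$ features with lifetime $[k_j,k_{j+1}]$. On the visible noise coordinates, neutral features are zero and cancelling features equal $-\mu_j^{-1}\sum_{i\in A_j}\xi_i$. Each group also has $2H$ private coordinates, on which its $r$-th member equals $\big(s(e_r-e/H),\,-s(e_r-e/H)\big)$.
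- For each set $F$ of the system there are $L$ identical *cover features*, with $l_i=r_i=0$. Each ground element $o$ has a coordinate, on which these features equal $s(1/q-\mathbf 1[o\in F])$.

Put $g_i'=\varepsilon(l_i+r_i)$ and $g_i=1-\varepsilon l_ir_i-a_0g_i'$. Define
$$u_i=\big(Yg_i,\ \ g_i'/\delta,\ \ 8a_0\delta\,e-\zeta_i\big),\qquad b=(Y,\ \delta,\ \delta e).$$
We call the rows after the first two the *noise rows*.

**The saddle points.** For $t\in[\frac12,n+1]$ and $\theta>0$, consider
$$\beta=\theta\,\big(1/Y,\ \delta(t+a_0),\ 0\big).$$
Then $u_i^\top\beta=\theta z_i$, where
$$z_i=1+\varepsilon\big((l_i+r_i)t-l_ir_i\big)>0.$$
The coefficient of $\varepsilon$ is the secant of the parabola $t^2$ through $l_i$ and $r_i$.

Let $\psi$ be the piecewise linear interpolant of this parabola at $k_0,\dots,k_{J+1}$. We compare $z_i$ with the threshold $1+\varepsilon\psi(t)$. By strict convexity, every feature is below the threshold outside its lifetime. A group member is on the threshold throughout its lifetime. A visible feature that enters before $k_J$ lives for at least two consecutive intervals. It is therefore above the threshold in the interior of its lifetime, and on it at the endpoints.

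For $t\in[k_j,k_{j+1}]$, define $p$ to be 1 on $A_j$. Spread mass $\mu_j$ evenly over the $j$-th cancelling group, where $\mu_0=0$, and mass $\nu$ evenly over the $j$-th neutral group. Set all other entries to zero. Then $\sum_ip_i\zeta_i=0$ for every $\nu$.

The first two rows of (9) read
$$\frac1\theta=a_0+\sum_ip_iz_ig_i,\qquad \frac1\theta=a_0+t+\delta^{-2}\sum_ip_iz_ig_i'.$$
They are consistent exactly when
$$t=\sum_ip_i\,z_i\,(g_i-g_i'/\delta^2). \tag{11}$$
The coefficients in (11) can be brought within any fixed inverse power of $q$ of 1 by the choice of $\varepsilon$. So (11) determines $\nu=t-|A_j|-\mu_j+o(1)\in(0,H)$. We obtain $e^\top p=t+o(1)$ and $\theta=(1+o(1))/(a_0+t)$.

For the noise rows, note that $e^\top w\ge1/(4a_0)$. Moreover,
$$\sum_iw_i\zeta_i=\theta\sum_ip_i(z_i-1)\zeta_i$$
has all entries less than $\delta$ in absolute value. Thus $Uw\ge b$ on the noise rows, and (9) holds exactly.

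The vector $p$ equals 1 above the threshold and 0 below it. So $(p,\beta)$ is a saddle point at the budget $e^\top p$. At $t=k_j$, the two adjacent intervals give two vectors $p$. Since (11) is linear in $p$, the same argument applies to all their convex combinations. We have constructed a continuous curve of saddle points, whose budgets cover $[1,n]$. Evaluating $b^\top\beta$ gives the stated value of $\omega_k$.

**The certificate.** Fix $k\in[1,n]$, a corresponding $t$, and $j$ with $k_{j-1}<t\le k_j$. Fewer than $k$ features lie above the threshold, and at least $H>n$ lie on it. These two sets are therefore $\mathcal A_k$ and $\mathcal B_k$. In particular, $\mathcal A_k\supseteq D_j$, and $\mathcal B_k$ contains at most $i_j$ and the groups numbered $j-1$ and $j$.

Now let $p$ be any minimizer at budget $k$. Its mass on $\mathcal B_k$ is at most $k_j-|D_j|+1$, and it satisfies (9) with the same $\beta$. The private rows of a group force every $w_i$ in that group to be within $8a_0\delta\,e^\top w/s$ of the group mean. Members of a group share the same $z_i$. Hence each has $p_i\le(n+1)/H$.

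Let $W$ have columns $\sqrt{p_i}\,u_i$ for $i\in\mathcal B_k$. The private noise contributes a block diagonal matrix to $W$, of norm at most $s\sqrt{2(n+1)/H}=o(1)$. The terms involving $\delta$ and $\varepsilon$ contribute Frobenius norm $o(1)$.

Remove these contributions and reverse the sign of the noise rows. Ignoring zero rows, the resulting matrix $\bar W$ satisfies $\bar W\bar W^\top\preceq ZZ^\top$ for some $Z$ as in (7). In the same coordinates, the matrix $[u_i]_{i\in D_j}$ is within $o(1)$ of $[\bar u_i]_{i\in D_j}$. The triangle inequality now gives, for every vector $x$,
$$\|W^\top x\|\le\big(\sqrt\Lambda+o(1)\big)\Big(\|x\|^2+\sum_{i\in D_j}(u_i^\top x)^2\Big)^{1/2}.$$
This completes (a).

**The Yes case.** Take $m/q$ copies of the partition, and give each of these $m$ cover features weight $1/(a_0+m)$. Their noise cancels. The objective in (10) is $1/(a_0+m)+O(q^{-3})$, which proves (b).

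**The No case.** Let $w$ attain (10). Since $\omega(S)\le\|b\|^2\le2$, we have $\|w\|\le\sqrt2$, and every coordinate of $\sum_iw_i\zeta_i$ is at most 2.

If a group has total weight $\sigma$, each member therefore satisfies $|w_i-\sigma/H|\le2/s$. Summing over its at most $n$ members in $S$ gives $|\sigma|\le4n/s$. The cover features in $S$ miss some ground element, whose coordinate shows that their total weight is at most $2q/s$.

Let $w'$ be the restriction of $w$ to $V$. In (10), keep only the first row and the visible noise rows. By the choice of the parameters,
$$\omega(S)\ge\|w'\|^2+\Big\|\Big(\sum_iw_i'\xi_i\Big)_+\Big\|^2+\frac{(1-e^\top w')_+^2}{a_0}-O(q^{-3}).$$
If $e^\top w'\le0$, the main terms sum to at least $1/a_0$. If $x=e^\top w'>0$, they sum to at least
$$\frac{x^2}{f(S)}+\frac{(1-x)_+^2}{a_0}\ge\frac1{a_0+f(S)}.$$
Since $a_0+f(S)=O(q)$, this proves (c). ∎

### 3.2. Lower Bound for Arbitrary Algorithms

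The following theorem matches both terms of Theorem 3.

**Theorem 7.** *Fix $R>1$, a rational $c\ge1$, and $\varrho<\max\{R,c\kappa(R)\}$. Unless P = NP, no polynomial-time algorithm returns, for every $R$-certified instance and every $m\le n$, a set $S$ with $|S|\le\lceil m/c\rceil$ and $\omega(S)\le\varrho\,\mathrm{OPT}_m$.*

*Proof.* Choose $R'\in(1,R)$ with rational square root such that $\varrho<\max\{R',c\kappa(R')\}$. Take $L=1$ and $m=n=q$. In each case below we give a schedule of load at most $R'-1+o(1)$, so the instance is $R$-certified for large $q$. We then show that every permitted set in the No case has value greater than $\varrho$ times the bound of Lemma 6(b). Evaluating $\omega$ on the output, which is a convex quadratic program, then decides the covering problem.

**Case $\varrho<R'$.** Use one visible feature with zero noise, added at $k_1=n+2$, with $\mu_1=1$. Let $1/Y=\lceil\sqrt{q/(R'-1)}\rceil$. The load is at most $(q+4)/a_0=R'-1+o(1)$, and $f(S)\le1$. The ratio between the bounds in (c) and (b) is at least
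$$(1-o(1))\frac{a_0+q}{a_0+1}=R'-o(1).$$

**Case $\varrho<c\kappa(R')$.** Put
$$\chi=\frac{R'-1}{2\sqrt{R'}},\qquad\gamma=\frac{R'-1}{R'+1},\qquad j_0=\lceil q^{1/3}\rceil,\qquad Y=1/j_0 .$$
For $1\le j\le n$, let
$$\xi_j=\chi e_j,\quad A_j=\{1,\dots,j\},\quad\mu_j=\gamma\max\{j,j_0\},\quad k_j=j+\mu_j+1.$$
Then $D_j=A_{j-1}$, and the masses in (7) sum to at most $\mu_j+3$.

Replace the first coordinate of $\bar u_j$ and the $j$-th noise coordinate of $h_j$ by zero. This changes $Z$ by $o(1)$. In the inner product (6), the first column is now orthogonal to the others, and its squared norm is $\chi^2\le R'-1$. The other columns are multiples of vectors
$$h=\Big(Y,\,-\frac\vartheta{\mu_j}\sum_{i<j}\xi_i\Big),\qquad0\le\vartheta\le1+o(1).$$
For $j\le j_0$, taking $w=0$ in (6) gives
$$\mu_j\|h\|_{D_j}^2\le\chi^2/\gamma+o(1)\le R'-1+o(1).$$
For $j>j_0$, taking all $w_i=1/(j-1)$ gives
$$\mu_j\|h\|_{D_j}^2\le\gamma+\frac{\chi^2(1+\gamma)^2}\gamma+o(1)=R'-1+o(1).$$
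Since $\mu_j\to\infty$ uniformly in $j$, the load is at most $R'-1+o(1)$.

The objective in (8) is at least $(1+\chi^2)\|w_+\|^2\ge\kappa(R')/|S|$. Also $a_0=o(q)$. In the No case, every set of at most $\lceil q/c\rceil$ features therefore has value at least $(1-o(1))\,c\kappa(R')/q$. In the Yes case, $\mathrm{OPT}_q\le(1+o(1))/q$. ∎

### 3.3. Lower Bound for Monotonic Algorithms

To force a further factor of four on rankings, we need useful sets of different sizes that share no features. Replacing such a set all at once would make the certificate large at the moment of the exchange. The schedule below deforms each set into the next, replacing one feature at a time by a nearly identical one.

**Theorem 8.** *Fix $R>19$, a rational $c\ge1$, and $0<\varrho<c(R-19)$. Unless P = NP, no polynomial-time algorithm returns, for every $R$-certified instance, a ranking with $\omega(T_{\lceil m/c\rceil})\le\varrho\,\mathrm{OPT}_m$ for all $m\le n$.*

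*Proof.* Choose $\rho$ with rational square root, and a rational $\varrho'$, such that
$$\varrho<\varrho'<4c\rho<c(R-19).$$
Let $1/Y=\lceil q^{1/3}\rceil$, so that $a_0\to\infty$ and $a_0=o(q)$. The constant $L$ is chosen at the end of the proof.

**The schedule.** Let $\mathcal P_1=\{[0,1)\}$, and obtain $\mathcal P_{a+1}$ from $\mathcal P_a$ by halving a longest interval. Thus $\mathcal P_a$ consists of $a$ intervals $K$, with lengths $|K|$ between $1/(2a)$ and $2/a$.

Take orthonormal vectors $e_r$ for $1\le r\le n^2$, and $e_{a,K}$ for $1\le a\le n$ and $K\in\mathcal P_a$. Define
$$\eta_a=\sum_{r=a}^{n^2}\frac{\sqrt\rho}{r+a_0}\,e_r,\qquad \pi_{a,K}=\eta_a+n^2\Big(\sum_{K'\in\mathcal P_a}e_{a,K'}-\frac{e_{a,K}}{|K|}\Big).$$
We call the $\pi_{a,K}$ the *basic vectors of level $a$*. Uniformly in $a\le n$,
$$\sum_{K\in\mathcal P_a}|K|\,\pi_{a,K}=\eta_a,\qquad\|\eta_a\|^2=\frac{\rho+o(1)}{a+a_0},\qquad\|\pi_{a,K}\|=O(n^3). \tag{12}$$
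For $K\in\mathcal P_{a+1}$, let $\hat K\in\mathcal P_a$ be the interval containing it, and put
$$\xi^\vartheta_{a,K}=(1-\vartheta)\,\pi_{a,\hat K}+\vartheta\,\pi_{a+1,K}.$$

The first step adds a feature with noise $\pi_{1,[0,1)}=\eta_1$. Phase $a$, for $a=1,\dots,n-1$, starts with one feature for each basic vector of level $a$, and proceeds as follows.

1. Add a duplicate of the feature whose interval is to be halved. There is now one feature with noise $\xi^0_{a,K}$ for each $K\in\mathcal P_{a+1}$.
2. For $\vartheta=n^{-5},2n^{-5},\dots,1$, and for each $K\in\mathcal P_{a+1}$ in turn, add a new feature with noise $\xi^\vartheta_{a,K}$ and then remove its predecessor.

Count the first step as part of phase 1. For the steps of phase $a$, take $\mu_j=\mu:=a+a_0$, and space the times $k_j$ evenly in $[2a+a_0+3,\ 2a+a_0+5)$. Since $|A_j|\le a+2$, this is a schedule. We have $a-1\le|D_j|\le a+1$, so the masses in (7) sum to at most $\mu+7$.

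**The load.** Fix a step $j$ of phase $a$ and write $D=D_j$. At the first step, $\|\bar u_{i_j}\|=o(1)$. At every other step, $\bar u_{i_j}$ is within $O(n^{-2})$ of some $\bar u_i$ with $i\in D$. In both cases (6) gives
$$\|\bar u_{i_j}\|_D^2\le1+o(1).$$

Next we show that
$$\mu\|h_0\|_D^2\le\rho+4+o(1). \tag{13}$$
If $a\le a_0$, this follows from $\|h_0\|^2=1/a_0\le2/\mu$. Suppose $a>a_0$. For a common $\vartheta$ and every $K\in\mathcal P_{a+1}$, the set $D$ contains a feature with noise within $O(n^{-2})$ of $\xi^\vartheta_{a,K}$. At the duplication step, one feature serves both halves.

Give these features the weights $|K|$ in (6). The weights sum to 1, and their squared norm is at most $2/a\le4/\mu$. By (12), the weighted noise is $(1-\vartheta)\eta_a+\vartheta\eta_{a+1}$ up to $O(n^{-2})$. This proves (13).

Let $v=\sum_{i\in D}\bar u_i$. By (6), $\|v\|_D^2\le|D|\le\mu$. Since $(I+\sum_{i\in D}\bar u_i\bar u_i^\top)h_0=h_0+Y^2v$, we also have
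$$Y^2\langle h_0,v\rangle_D=\|h_0\|^2-\|h_0\|_D^2\ge0.$$
For $j'\in\{j-1,j\}$ with $j'\ge1$, the vector $h_{j'}$ equals
$$\Big(1+\frac{|D|}{\mu_{j'}}\Big)h_0-\frac v{\mu_{j'}},$$
possibly plus $(h_0-\bar u_{i_j})/\mu_{j'}$, whose $D$-norm is $O(1/\mu)$. Here $\mu_{j'}\in\{\mu-1,\mu\}$. Therefore
$$\mu\|h_{j'}\|_D^2\le4(\rho+4)+1+o(1).$$
Summing the squared column norms in (7) bounds the load by $4\rho+18+o(1)$. By Lemma 6(a), the instance is $R$-certified for large $q$.

**The strength.** The noise of each visible feature was defined as a convex combination of at most two basic vectors, from consecutive levels. Say that the feature *touches* those vectors. Let $\operatorname{lev}(S)$ be the largest level all of whose basic vectors are touched by $S$, or 0 if there is none. We claim that, for $|S|\le n$,
$$f(S)\le\operatorname{lev}(S)/\rho+o(q). \tag{14}$$

We may assume $f(S)\ge1$. Let $w$ attain (8), and expand
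$$\sum_iw_i\xi_i=\sum_{a,K}w_{a,K}\,\pi_{a,K}$$
using the defining convex combinations. Put $\sigma_a=\sum_Kw_{a,K}$, so that $\sum_a\sigma_a=1$.

For $a>\operatorname{lev}(S)$, some $w_{a,K}$ vanishes. The coordinate $(a,K)$ of the noise then equals $n^2\sigma_a$. Since the value of (8) is at most 1, we get $\sigma_a\le n^{-2}$. Hence, for $\operatorname{lev}(S)<r\le n^2$, the coordinate $r$ of the noise is
$$\frac{\sqrt\rho}{r+a_0}\sum_{a\le\min\{r,n\}}\sigma_a\ \ge\ \Big(1-\frac1n\Big)\frac{\sqrt\rho}{r+a_0}.$$
Summing squares gives $1/f(S)\ge(\rho-o(1))/(\operatorname{lev}(S)+1+a_0)$, which proves (14).

**No ranking succeeds in the No case.** Test whether the returned ranking satisfies
$$\omega(T_{\lceil m/c\rceil})\le\varrho'/m\qquad\text{for }m=q,2q,\dots,Lq.$$
In the Yes case it passes, by Lemma 6(b). Suppose that some ranking passes in the No case. Lemma 6(c) and (14) give $\operatorname{lev}(T_{\lceil m/c\rceil})\ge\rho m/\varrho'-o(q)$. Put $\phi=\varrho'/(c\rho)<4$. Taking $m=q\lfloor cj/q\rfloor$, we obtain for large $q$
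$$\operatorname{lev}(T_j)\ge(j-2q)/\phi\qquad\text{for all integers }1\le j\le n/c. \tag{15}$$

We finish with the classical recurrence for online bidding (see Chrobak et al., 2008). Fix $\phi'\in(\phi,4)$ and an integer $L_0$ with $(\phi'-\phi)(L_0-2)/\phi\ge3$. Define
$$t_0=L_0q,\qquad\ell_i=\operatorname{lev}(T_{t_i}),\qquad t_{i+1}=\lceil\phi(\ell_i+2)+2q\rceil .$$
A feature touches at most one basic vector of each level, so $\ell_i\le t_i$. As long as the $t_i$ stay at most $n/c$, inequality (15) and the choice of $L_0$ give
$$\ell_{i+1}\ge\ell_i+2,\qquad t_i<t_{i+1}\le\phi'\ell_i\le4t_i .$$

By nestedness, $T_{t_i}$ touches every basic vector of the levels $\ell_0,\dots,\ell_i$. These levels differ by at least two, so no feature touches two of those vectors. Therefore $\Sigma_i:=\ell_0+\dots+\ell_i\le t_i$. With $\Sigma_{-1}=0$, we get
$$\Sigma_{i+1}\le\phi'(\Sigma_i-\Sigma_{i-1}).$$
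For $i\ge1$, the ratios $x_i=\Sigma_i/\Sigma_{i-1}>1$ thus satisfy $x_1<4$ and
$$x_{i+1}\le\phi'(1-1/x_i)\le(\phi'/4)\,x_i .$$
Choose a constant $i_0$ with $4(\phi'/4)^{i_0-1}<1$, and take $L\ge cL_04^{i_0}$. Then $t_0,\dots,t_{i_0}$ are all at most $n/c$, and $x_{i_0}<1$. This is a contradiction, so the test decides the covering problem. ∎

**Remark.** The assumption P ≠ NP is needed only because the benchmark is $\mathrm{OPT}_m$. By Lemma 6(a), the relaxation has value $(1+o(1))/(a_0+m)$ in the No case as well. Against the benchmark $\omega_m$ used in Theorems 3 and 4, both lower bounds therefore hold for algorithms with unlimited running time.

## 4. Conclusion

We have studied instances on which the certificate of Xu et al. is at most $R$ at every real budget of interest. Unless P = NP, their ratio $R$ is the best that a polynomial-time algorithm can guarantee. For large $R$, that guarantee leaves a factor of four to spare in the number of features. An algorithm can spend this factor on smaller subsets or on nested ones, but not on both.

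When the certificate is bounded only at integer budgets, Theorems 5 and 7 place the best polynomial-time monotonic ratio between $R$ and $27R/16+9/2$. The exact leading constant in that setting remains open.
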